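# How Much Gradient Consensus Does Decentralized Frank-Wolfe Need? Tight Trade-offs for Span Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized Frank-Wolfe method can send outputs of its linear oracle (atoms), which are often sparse or rank one, or gradients, which are dense. Naive averaging of atoms fails on heterogeneous data, so most methods average gradients in every iteration. We determine how often this is needed. Consider linear-span methods that make $T$ rounds of oracle calls, share atoms freely, and pool their gradients $K\le T$ times. For smooth losses with bounded gradients in high dimension, the optimal Frank-Wolfe gap is $\Theta((T\max\{K,T^{1/3}\})^{-1/4})$. For convex local losses, the optimal error is $\Theta(T^{-1+2^{-(K+1)}})$. Within this class, the usual Frank-Wolfe rate therefore requires gradient consensus in a constant fraction of the rounds for nonconvex losses, whereas $\log_2\log_2T\pm O(1)$ exchanges are necessary and sufficient for convex losses. One algorithm attains both bounds on any fixed connected network, sending only atoms between exact averaging steps. For two nodes we also prove the convex lower bound without the span assumption, provided the iterates stay in the convex hull of the atoms and $T$ also bounds the bits sent outside the exchanges.

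## Introduction

Sparse and low-rank models are often trained on data spread over a network. The task is

$$\min_{x\in\Omega} f(x)=\frac1M\sum_{i=1}^M f_i(x),\tag{1}$$

where node $i$ holds a smooth loss $f_i$ and $\Omega$ is convex and compact. Frank-Wolfe methods access $\Omega$ through a linear oracle, which maps $v$ to a minimizer of $\langle v,\cdot\rangle$ over $\Omega$. Its answers are cheap to send: one signed coordinate for the $\ell_1$ ball, or two vectors for the trace-norm ball.

Xian, Huang, and Huang (2021) identified the obstacle to exploiting this. The oracle does not commute with addition, so averaging local Frank-Wolfe steps can lead to a non-stationary point. Their DQSFW algorithm therefore runs consensus on gradients in every iteration, and quantizes the resulting dense messages. At the other extreme, FedFW (Dadras et al. 2024) never shares a gradient, but its round bounds are a factor $1/\epsilon$ worse than those of centralized Frank-Wolfe. To our knowledge, it was open whether this loss is necessary and how much gradient communication removes it.

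*How often must the nodes reach consensus on gradients to attain a given Frank-Wolfe rate?*

We answer this question for span methods (Definition 1). Let the losses be $L$-smooth, with gradients bounded by $LD$ on a domain of diameter $D$. With $T$ rounds, $K\le T$ gradient exchanges and no restriction on the dimension, the minimax errors are

$$\underbrace{LD^2\big(T\max\{K,T^{1/3}\}\big)^{-1/4}}_{\text{Frank-Wolfe gap, nonconvex }f_i}\qquad\text{and}\qquad\underbrace{LD^2\,T^{-1+2^{-(K+1)}}}_{\text{suboptimality, convex }f_i},\tag{2}$$

up to absolute constants that do not depend on $T$, $K$ or $M\ge2$. Our **contributions** are as follows.

(1) We give an Atom-Passing Frank-Wolfe (APFW) algorithm that attains (2) on every fixed connected network. For convex losses with exact gradients, it takes $O(1/\epsilon)$ rounds and only $O(\log\log(1/\epsilon))$ dense averages.

(2) We prove matching lower bounds for all span methods. In the nonconvex case, $O(1/\epsilon)$ exchanges are no better than none, and $O(\epsilon^{-2})$ rounds require $\Omega(\epsilon^{-2})$ exchanges. In between, rounds times exchanges is $\Theta(\epsilon^{-4})$.

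(3) We extend the convex lower bound to randomized two-node protocols with arbitrary oracle queries and encodings. Here the iterates must lie in the hull of the atoms, and all bits sent outside the exchanges count towards $T$.

## Notations

Norms are Euclidean. Bold letters denote arrays $\mathbf x=(x^{(1)},\dots,x^{(M)})$, with inner product $\langle\mathbf x,\mathbf y\rangle=\frac1M\sum_i\langle x^{(i)},y^{(i)}\rangle$. We write $\bar x$ for the mean, $\mathbf 1x$ for the constant array, and $\mathbf x^\perp=\mathbf x-\mathbf 1\bar x$. Let $F(\mathbf x)=\frac1M\sum_if_i(x^{(i)})$, so that $\nabla F(\mathbf x)=(\nabla f_i(x^{(i)}))_i$. The mixing matrix is $W=(w_{ij})$, and $\mathcal L=(I-W)/2$ acts on the node index. For a set $A$ of coordinates, $x(A)=\sum_{j\in A}x_j$. A minimizer of (1) is $x^*$, and $f^*=f(x^*)$.

## Related Works

### Frank-Wolfe with Gradient Consensus

DeFW (Wai et al. 2017) and DQSFW mix gradient estimates in every iteration. For convex losses, conditional gradient sliding (Lan and Zhou 2016), run on exactly averaged gradients, needs $O(\epsilon^{-1/2})$ averages. Dadras et al. (2024) and Zhang et al. (2026) give further examples in which a particular method without gradient tracking fails.

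### Frank-Wolfe without Gradient Consensus

DCGS (Li, Qu, and Xu 2018) uses $O(\epsilon^{-2})$ oracle calls per node for convex losses. FedFW penalizes disagreement between models, following Yurtsever et al. (2018).

The inner loop of APFW is this penalty method on a graph, so its deterministic rates at $K=0$ are those of FedFW. Its correction vectors are the control variates of SVRG (Johnson and Zhang 2013) and SCAFFOLD (Karimireddy et al. 2020). Mahdavi and Jin (2013) used $O(\log T)$ such corrections to speed up stochastic gradient descent. Recursions that finish in $\log\log T$ stages appear in Cesa-Bianchi, Dekel, and Shamir (2013) and Song, Jiang, and Ma (2020).

### Oracle Lower Bounds

The $\Omega(1/T)$ bound for linear oracles is classical (Jaggi 2013; Lan 2013). Bellet et al. (2015) bound communication when the atoms, rather than the losses, are distributed. Our model adapts the span assumption of Arjevani and Shamir (2015), and our instances build on the zero-chains of Carmon et al. (2020).

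| Algorithm | Losses | Rounds | Gradient exchanges |
|---|---|---|---|
| DeFW | convex | $\epsilon^{-1}$ | every round |
| Sliding | convex | $\epsilon^{-1}$ | $\epsilon^{-1/2}$ |
| FedFW | convex | $\epsilon^{-2}$ | 0 |
| **APFW** | convex | $\epsilon^{-1}$ | $\log\log(1/\epsilon)$ |
| FedFW | nonconvex | $\epsilon^{-3}$ | 0 |
| DQSFW | nonconvex, stochastic | $\epsilon^{-4}$ | every round, quantized |
| **APFW** | nonconvex, stochastic | $\epsilon^{-2}+\min\{\epsilon^{-3},\epsilon^{-4}/K\}$ | $K$ |

Table 1: Upper bounds for fixed problem and network parameters. Stochastic APFW uses minibatches.

## Counterexample

The example of Xian, Huang, and Huang defeats one update rule, and a penalty repairs it. We need an example that resists every such repair, so we first fix the class of methods.

**Definition 1.** *(Span Method) The atoms are the initial point and all oracle answers obtained so far at any node. Node $i$ holds the space $\mathcal V_i$ spanned by the atoms, the gradients $\nabla f_i(x)$ for all $x$ in their convex hull, and everything it has received in exchanges.*

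- *In a round, every node calls the oracle once, on a vector of its own space.*
- *In a gradient exchange, made before or between rounds, every $\mathcal V_i$ is replaced by $\mathcal V_1+\dots+\mathcal V_M$.*
- *The output lies in the convex hull of the atoms.*

*Coefficients may depend on the whole instance and on randomness. The oracle's tie-breaking rule is part of the instance.*

Thus models, scalars and gradient evaluations are free. Momentum, penalties and dual variables are all allowed.

Take two nodes and the simplex $\{x\ge0:\sum_jx_j\le1\}$, starting at $0$. Its coordinates are a *key* $\tau$ and two disjoint sets $Z^1,Z^2$ of $T$ *decoys* each. Let

$$f_i(x)=-\frac{\tau+x(Z^i)}{\sqrt{T+1}}.$$

For the average loss, the key is worth twice as much as a decoy. Without an exchange, however, every vector in $\mathcal V_i$ takes the same value on the key and on the unused decoys of $Z^i$. If ties favor decoys, the key does not appear within $T$ rounds, and the error is at least $1/(2\sqrt{T+1})$.

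One exchange solves this example. Our lower bounds link many copies of it, so that each copy is invisible until the previous key has been found.

## New Atom-Passing Frank-Wolfe Algorithm

APFW runs in stages. Algorithm 1 describes one stage, and each stage starts from the output of the previous one.

**Algorithm 1** One stage of APFW, on node $i$

**Input:** common point $a\in\Omega$. **Parameters:** $n$, $\lambda$, $\eta_t$.

1. Set $x_0^{(i)}=a$ and $y_0^{(i)}=0$. Compute an estimate $g_0^{(i)}$ of $\nabla f_i(a)$.
2. If the stage opens with an exchange, set $c^{(i)}=g_0^{(i)}-\bar g_0$. Otherwise set $c^{(i)}=0$.
3. For $t=0,\dots,n-1$:
   - With $g_t^{(i)}$ an estimate of $\nabla f_i(x_t^{(i)})$, set $v_t^{(i)}=g_t^{(i)}-c^{(i)}+\lambda y_t^{(i)}$.
   - Compute $s_t^{(i)}\in\arg\min_{s\in\Omega}\langle v_t^{(i)},s\rangle$ and send it to the neighbors.
   - Set $x_{t+1}^{(i)}=(1-\eta_t)x_t^{(i)}+\eta_ts_t^{(i)}$.
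   - Set $y_{t+1}^{(i)}=(1-\eta_t)y_t^{(i)}+\frac{\eta_t}2\sum_jw_{ij}(s_t^{(i)}-s_t^{(j)})$.
4. Output $\bar x_n$.

The averages in lines 2 and 4 are computed exactly, for example along a spanning tree. They are the only dense messages. Every local model is feasible, and with exact gradients APFW is a span method.

Since $\mathbf y_t=\mathcal L\mathbf x_t$, line 3 is a Frank-Wolfe step over $\Omega^M$ for

$$\Phi(\mathbf x)=F(\mathbf x)-\langle\mathbf c,\mathbf x\rangle+\frac\lambda2\langle\mathbf x,\mathcal L\mathbf x\rangle.\tag{3}$$

The corrections sum to zero, so $\Phi(\mathbf 1x)=f(x)$.

## Convergence Analysis

Stationarity is measured by the Frank-Wolfe gap $\mathcal G(x)=\max_{u\in\Omega}\langle\nabla f(x),x-u\rangle$. All proofs are in the Supplementary Material.

**Assumption 1.** *(Lipschitz Gradient) Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$.*

**Assumption 2.** *(Compact Domain) $\Omega$ is convex and compact, with diameter at most $D$.*

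**Assumption 3.** *(Spectral Gap) $W$ is symmetric, doubly stochastic and supported on the network, and $\mu=(1-\lambda_2(W))/2>0$.*

**Assumption 4.** *(Bounded Gradient and Variance) $\|\nabla f_i\|\le G$ on $\Omega$. Each node can draw independent unbiased gradient samples of variance at most $\sigma^2$.*

The following three lemmas concern one stage under these assumptions and are proved in **section A**. Put

$$e_t=\|\mathbf x_t^\perp\|,\qquad\delta_t=\|\mathbf g_t-\nabla F(\mathbf x_t)\|,\qquad\zeta_t=\|(\nabla F(\mathbf x_t)-\mathbf c)^\perp\|.$$

**Lemma 1.** *If $\eta_t=\eta\in(0,1]$, then*

$$\mathcal G(\bar x_t)\le\frac{\Phi(\mathbf x_t)-\Phi(\mathbf x_{t+1})}\eta+D\delta_t+(LD+\zeta_t)e_t-\lambda\mu e_t^2+\frac{(L+\lambda)\eta D^2}2.$$

**Lemma 2.** *Suppose the stage opens with an exchange and $\eta_t=\eta\le1/n$. Let $\Upsilon=\sum_{t=0}^{n-2}\|\mathbf g_{t+1}-\mathbf g_t\|$. Then for $0\le t\le n$,*

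$$e_t\le\eta D\sqrt{n/\mu}+\frac{3\Upsilon}{\lambda\mu}.$$

**Lemma 3.** *Suppose the $f_i$ are convex, $\mathbf g_t=\nabla F(\mathbf x_t)$, and $\|(\nabla F(\mathbf 1x^*)-\mathbf c)^\perp\|\le\zeta$. With $\eta_t=\frac2{t+2}$ and $\lambda=\frac{2L}\mu+\frac\zeta{2D}\sqrt{n/\mu}$,*

$$f(\bar x_n)-f^*\le\frac{12LD^2}{\mu n}+\frac{7\zeta D}{\sqrt{\mu n}}.$$

The two convergence theorems are proved in **section B**.

**Theorem 1.** *Under Assumptions 1–4, use one of the following schedules.*

*(a) $K=0$: one stage of $T$ rounds, with $\kappa=(T/\mu^2)^{1/3}$ and $\lambda=\kappa(L+G/D)$.*

*(b) $K\ge(\mu T)^{1/3}$ and $K$ divides $T$: $K$ stages of $n=T/K$ rounds, each opening with an exchange, with $\kappa=\sqrt{n/\mu}$ and $\lambda=3\kappa L$.*

*Set $\eta_t=\eta=(\kappa T)^{-1/2}$ and $\theta=\kappa\eta$. Recompute $g_t^{(i)}$ when $\lceil\kappa\rceil$ divides $t$, as the mean of $1+\lfloor\sigma^2/(\theta LD)^2\rfloor$ fresh samples, and reuse it otherwise. Let $\hat x$ be the mean model at a uniformly random round. Then*

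$$\mathbb E\,\mathcal G(\hat x)\le(3GD+20LD^2)\,\theta,\qquad\theta=\begin{cases}(\mu T)^{-1/3}&\text{in (a)},\\(\mu TK)^{-1/4}&\text{in (b)}.\end{cases}$$

**Theorem 2.** *Under Assumptions 1–4, let the $f_i$ be convex, let gradients be exact, and let $T\ge2K+2$. Define*

$$Q=\max\Big\{1,\frac{\mu TG^2}{L^2D^2}\Big\},\qquad\Delta_k=900\cdot2^{K-k}\,\frac{LD^2}{\mu T}\,Q^{2^{-(k+1)}}\quad(-1\le k\le K).$$

*Run stages $k=0,\dots,K$, opening all but the first with an exchange. In stage $k$ use $n_k=\lceil2^{k-K-2}T\rceil$ rounds and the parameters of Lemma 3 with $\zeta^2=2L\Delta_{k-1}$. At most $T$ rounds are used, and the output satisfies*

$$f(\hat x)-f^*\le900\,\frac{LD^2}{\mu T}\,Q^{2^{-(K+1)}}.$$

**Remark 1.** *In Theorem 1 each node draws at most $\theta^{-2}+K+1$ minibatches. For fixed parameters and $K=O(\epsilon^{-2})$, this is $O(\epsilon^{-4})$ samples per node, as for DQSFW. In particular, that sample bound needs no gradient consensus.*

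**Remark 2.** *For convex losses, zero, one and two exchanges give $O(\epsilon^{-2})$, $O(\epsilon^{-4/3})$ and $O(\epsilon^{-8/7})$ rounds. On a $d_1\times d_2$ trace-norm ball, taking $K\approx\log_2\log_2T$ means that a link carries $O((d_1+d_2)/\epsilon+d_1d_2\log\log(1/\epsilon))$ real numbers. Mixing gradients in every round costs $O(d_1d_2/\epsilon)$.*

## Lower Bounds

Below, an *instance* satisfies Assumptions 1, 2 and 4 with $G=LD$ and $\sigma=0$, and $c_0>0$ is an absolute constant. The dimension grows with $T$. Proofs are in **section C**.

**Theorem 3.** *Let $M\ge2$, $T\ge1$ and $0\le K\le T$.*

*(a) There is an instance on which the output of every span method with $T$ rounds and $K$ exchanges satisfies*

$$\mathcal G(\hat x)\ge c_0LD^2\big(T\max\{K,T^{1/3}\}\big)^{-1/4}.$$

*(b) There is an instance with convex $f_i$ on which every such output satisfies*

$$f(\hat x)-f^*\ge c_0LD^2\,T^{-1+2^{-(K+1)}}.$$

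**Corollary 1.** *For span methods with $M\ge2$ and $0\le K\le T$, the minimax errors over instances of all dimensions are given by (2), up to absolute constants.*

**Theorem 4.** *Let two nodes run any randomized communication protocol with the following properties.*

- *Node $i$ accesses $f_i$ only through values and gradients at points in the convex hull of the atoms so far. The output also lies in this hull.*
- *There are at most $K$ exchanges, in which the nodes may share everything they know.*
- *The number of oracle calls plus the number of bits sent outside exchanges is at most $T$.*

*Then on some instance with convex $f_i$, with probability at least $1/2$,*

$$f(\hat x)-f^*\ge c_0LD^2\,T^{-1+2^{-(K+1)}}.$$

**Remark 3.** *FedFW and its augmented Lagrangian variant are span methods with $K=0$. Theorem 3 shows that FedFW's $\epsilon^{-2}$ and $\epsilon^{-3}$ round bounds cannot be improved in that class without dependence on the dimension.*

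**Remark 4.** *The nonconvex lower bound is proved only for span methods, which exclude coordinate-wise maps such as the sign compressor. We do not claim that the dependence of the upper bounds on $\mu$ or $\sigma$ is optimal.*

## Conclusion

For span methods in high dimension, we determined the cost of the fact that the linear oracle does not commute with addition. With convex losses, local gradients settle as the error falls, so each exchange improves the next and $\log\log T$ of them suffice. With nonconvex losses, local gradients can keep moving, and the Frank-Wolfe rate requires exchanges in a constant fraction of the rounds. It remains open whether the nonconvex trade-off holds without the span assumption.

## Supplementary Material

### A. Proofs of the Lemmas

The set $\Omega^M$ has diameter at most $D$. On mean-zero arrays, the eigenvalues of $\mathcal L$ lie in $[\mu,1]$. Hence $\Phi$ is $(L+\lambda)$-smooth.

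**Proof of Lemma 1.** Let $u$ attain $\mathcal G(\bar x_t)$. Optimality of the atoms gives $\langle\mathbf v_t,\mathbf s_t-\mathbf 1u\rangle\le0$, and $\|\mathbf v_t-\nabla\Phi(\mathbf x_t)\|=\delta_t$. By smoothness,

$$\Phi(\mathbf x_{t+1})\le\Phi(\mathbf x_t)-\eta\langle\nabla\Phi(\mathbf x_t),\mathbf x_t-\mathbf 1u\rangle+\eta D\delta_t+\tfrac12(L+\lambda)\eta^2D^2.$$

The inner product equals

$$\Big\langle\tfrac1M\sum_i\nabla f_i(x_t^{(i)}),\bar x_t-u\Big\rangle+\langle\nabla F(\mathbf x_t)-\mathbf c,\mathbf x_t^\perp\rangle+\lambda\langle\mathbf x_t,\mathcal L\mathbf x_t\rangle.$$

These terms are at least $\mathcal G(\bar x_t)-LDe_t$, $-\zeta_te_t$ and $\lambda\mu e_t^2$, respectively. ∎

**Proof of Lemma 2.** Set $\mathbf g_n=\mathbf g_{n-1}$, $\mathbf h_t=(\mathbf g_t-\mathbf g_0)^\perp$ and $\mathbf q_t=\mathbf h_t+\lambda\mathcal L\mathbf x_t$. Then $\|\mathbf h_t\|\le\Upsilon$ and $\mathbf q_0=0$.

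Since $\mathbf c=\mathbf g_0^\perp$, we have $\mathbf q_t=\mathbf v_t^\perp$ for $t<n$. Comparing each atom with $\bar s_t\in\Omega$ gives

$$\langle\mathbf q_t,\mathbf s_t\rangle=\langle\mathbf v_t,\mathbf s_t-\mathbf 1\bar s_t\rangle\le0.\tag{4}$$

For mean-zero arrays define $|\mathbf q|^2=\langle\mathbf q,\mathcal L^+\mathbf q\rangle\le\|\mathbf q\|^2/\mu$, where $\mathcal L^+$ is the pseudoinverse. The update gives

$$\mathbf q_{t+1}=\big[(1-\eta)\mathbf q_t+\eta\lambda\mathcal L\mathbf s_t\big]+\big[\mathbf h_{t+1}-\mathbf h_t+\eta\mathbf h_t\big].$$

By (4), the first bracket has squared $|\cdot|$-norm at most $|\mathbf q_t|^2+\eta^2\lambda^2D^2$. The $|\cdot|$-norms of the second brackets sum to at most $(1+\eta n)\Upsilon/\sqrt\mu\le2\Upsilon/\sqrt\mu$.

The map $r\mapsto\sqrt{r^2+\eta^2\lambda^2D^2}$ is increasing and 1-Lipschitz on $r\ge0$, so induction yields

$$|\mathbf q_t|\le\eta\lambda D\sqrt t+2\Upsilon/\sqrt\mu.$$

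Finally, $\lambda\sqrt\mu\,e_t\le|\lambda\mathcal L\mathbf x_t|\le|\mathbf q_t|+\Upsilon/\sqrt\mu$. ∎

**Proof of Lemma 3.** Let $B_i(x)=f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle$. This function is nonnegative and $L$-smooth on $\mathbb R^d$. Therefore

$$\|\nabla B_i(x)\|^2\le2LB_i(x),\qquad B_i(x')\le2B_i(x)+L\|x'-x\|^2.\tag{5}$$

Put $\ell=\langle\nabla f(x^*),\bar x_n-x^*\rangle\ge0$. Expanding (3) gives

$$\Phi(\mathbf x_n)-f^*\ge\tfrac1M\sum_iB_i(x_n^{(i)})+\ell-\zeta e_n+\tfrac12\lambda\mu e_n^2.$$

Also $f(\bar x_n)-f^*=\frac1M\sum_iB_i(\bar x_n)+\ell$. By (5) and $L\le\lambda\mu/2$,

$$f(\bar x_n)-f^*\le2(\Phi(\mathbf x_n)-f^*)+2\zeta e_n-\tfrac12\lambda\mu e_n^2\le2(\Phi(\mathbf x_n)-f^*)+\frac{2\zeta^2}{\lambda\mu}.$$

On a convex $\beta$-smooth function, $n\ge1$ Frank-Wolfe steps of size $2/(t+2)$ leave error at most $2\beta D^2/(n+2)$ (Jaggi 2013, Theorem 1). Since $\min\Phi\le f^*$ and $L\le\lambda/2$, the last display is at most $6\lambda D^2/n+2\zeta^2/(\lambda\mu)$. Substituting $\lambda$ finishes the proof. ∎

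### B. Proofs of the Convergence Theorems

**Proof of Theorem 1.** Both schedules have $\kappa\ge1$ and $1/(\eta T)=\theta$. A fresh estimate has expected error at most $\theta LD$. It is reused for fewer than $\kappa$ further rounds, and each round moves the models by at most $\eta D$. Thus, in every stage,

$$\mathbb E\delta_0\le\theta LD,\qquad\mathbb E\delta_t\le2\theta LD.$$

*(a)* Here $\zeta_t\le G$ and $\kappa\mu=1/\theta$. Hence

$$(LD+\zeta_t)e_t-\lambda\mu e_t^2\le\frac{(LD+G)^2}{4\lambda\mu}=\frac\theta4(LD^2+GD).$$

The last term of Lemma 1 is at most $\theta(LD^2+GD)$. Moreover, $\Phi(\mathbf x_0)-\Phi(\mathbf x_T)\le F(\mathbf x_0)-F(\mathbf x_T)\le GD$. Averaging Lemma 1 over the rounds proves the claim.

*(b)* We have $(\eta n)^4=\mu T/K^3\le1$, so Lemma 2 applies. Let $m=\lceil\kappa\rceil$. The estimates change at most $n/m$ times in a stage. Each change has expected norm at most $2\theta LD+m\eta LD\le3m\eta LD$. Hence $\mathbb E\Upsilon\le3n\eta LD$, and Lemma 2 gives

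$$\mathbb Ee_t\le4\theta D.$$

We also have the pathwise bounds $e_t\le n\eta D\le D$ and $\zeta_t\le\delta_0+n\eta LD$. They imply $(LD+\zeta_t)e_t\le2LDe_t+D\delta_0$. Lemma 1 therefore gives

$$\mathbb E\,\mathcal G(\bar x_t)\le\frac{\mathbb E[\Phi(\mathbf x_t)-\Phi(\mathbf x_{t+1})]}\eta+13\theta LD^2.$$

A stage begins with $\Phi(\mathbf x_0)=f(a)$. At its end, smoothness gives

$$f(\bar x_n)-\Phi(\mathbf x_n)\le\zeta_ne_n+\tfrac L2e_n^2\le n\eta\big(D\delta_0+\tfrac32LDe_n\big),$$

whose expectation is at most $7n\eta\theta LD^2$. Sum over all rounds and stages. The values of $f$ telescope to at most $GD$, so $\mathbb E\,\mathcal G(\hat x)\le(GD+20LD^2)\theta$. ∎

**Proof of Theorem 2.** The number of rounds is at most $T/2+K+1\le T$. We show by induction that stage $k$ ends with error at most $\Delta_k$.

In stage 0, the hypothesis of Lemma 3 holds because $G^2\le2L\Delta_{-1}$. In a stage $k\ge1$ that starts at $a$, we have $\mathbf c=\nabla F(\mathbf 1a)^\perp$. By (5),

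$$\|(\nabla F(\mathbf 1x^*)-\mathbf c)^\perp\|^2\le\frac{2L}M\sum_iB_i(a)\le2L(f(a)-f^*)\le2L\Delta_{k-1}.$$

Put $\nu=2^{K-k+2}LD^2/(\mu T)\ge LD^2/(\mu n_k)$. Then $\Delta_k=225\nu Q^{2^{-(k+1)}}$ and $\Delta_{k-1}=450\nu Q^{2^{-k}}$. Lemma 3 bounds the error by

$$12\nu+7\sqrt{2\nu\Delta_{k-1}}=\nu\big(12+210\,Q^{2^{-(k+1)}}\big)\le\Delta_k.\qquad∎$$

### C. Proofs of the Lower Bounds

All instances start at $0$. It suffices to construct instances whose smoothness, diameter and $\|\nabla f_i(0)\|$ are bounded by absolute constants. Rescaling the variables and the losses then gives any $L$ and $D$, with $G=LD$.

#### C.1 Chains of Keys

Call an instance a *$(P,n)$-chain* if it has the following structure. Its coordinates are partitioned into levels $1,\dots,P$. Level $k$ contains a key $\tau_k$ and disjoint sets $Z_k^1,\dots,Z_k^M$ of $n$ decoys each. With node indices taken modulo $M$:

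- **(C1)** An oracle answer is supported within the support of the query and uses at most one decoy per level. It uses $\tau_k$ only if the query is strictly smaller at $\tau_k$ than at every decoy of level $k$.
- **(C2)** Suppose $x\in\Omega$ vanishes at $\tau_k$ and on all levels above $k$. Then $\nabla f_i(x)$ vanishes on all levels above $k$, is constant on $\{\tau_k\}\cup Z_k^i$, and vanishes on $Z_k^j$ for $j\notin\{i,i+1\}$.

**Lemma 4.** *On a $(P,n)$-chain with $1\le T\le(P-K)n/2$, the output of every span method with $T$ rounds and $K$ exchanges has $\tau_P=0$.*

**Proof.** Let $r_k$ be the first round in which an answer uses $\tau_k$, and let $r_0=0$. By induction on the rounds, (C1) and (C2) show that all spaces $\mathcal V_i$ vanish above level $k$ until round $r_k$ is made. So do the answers in that round. If $r_P\le T$, it follows that $r_0<r_1<\dots<r_P$.

At least $P-K$ of the intervals $(r_{k-1},r_k)$ contain no exchange. Fix one of them, and call a decoy of level $k$ *fresh* while no atom has used it. During the interval, $\mathcal V_i$ is spanned by vectors of three kinds:

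- older vectors, which vanish on level $k$;
- atoms, which vanish at $\tau_k$ and on the fresh decoys;
- gradients of $f_i$ covered by (C2).

Hence every vector of $\mathcal V_i$ takes a single value on $\tau_k$ and the fresh part of $Z_k^i$. It also vanishes on the fresh part of $Z_k^j$ for $j\notin\{i,i+1\}$.

By (C1), node $i$ cannot obtain $\tau_k$ while $Z_k^i$ has a fresh decoy. Only nodes $i$ and $i-1$ can obtain those decoys, so each round uses at most two of them. Thus $r_k-r_{k-1}>n/2$. Summing gives $r_P>(P-K)n/2\ge T$, a contradiction. ∎

#### C.2 Proof of Theorem 3(a)

**The instance.** Set

$$P=2\max\{K,\lceil T^{1/3}\rceil\},\qquad n=\lceil4T/P\rceil,\qquad\rho=\sqrt P/n^{1/4}.$$

Since $P\le2T$ and $P^3\ge8T$, we have $n\le6T/P\le P^2$, and so $1\le\rho\le\sqrt P$. Also $(P-K)n/2\ge T$.

Besides keys and decoys, there are variables $p_1,\dots,p_P$ and $u_1,\dots,u_{P-1}$. Level $k$ contains $p_k$ and, for $k\ge2$, $u_{k-1}$. Informally, $u_{k-1}$ raises $p_k$, which exposes $\tau_k$, which raises $u_k$. Then $u_k$ releases $p_k$, so its mass can be reused. The domain is

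$$\Omega=\{u\ge0:\|u\|\le320\sqrt P\}\times\{(p,\tau,\text{decoys})\ge0:\text{total mass}\le320\rho\}.$$

Let $\omega(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Let $b(s)=1-\omega((s+1)/3)$. We use the following facts:

- $\omega'(0)=0$, $0\le\omega'\le3/2$ and $\omega(1/2)=1/2$.
- $0\le b\le1$ and $-1/2\le b'\le0$.
- $|b'|\ge4/9$ on $[0,1]$, and $b'=0$ on $[2,\infty)$.

Write $\omega_k=\omega(u_k)$, with the conventions $\omega_0=1$ and $u_P=u_{P+1}=0$. Define

$$H=\sum_{k=1}^P\Big[45\,\omega_{k-1}(1-\omega_k)\,b(p_k)+2(p_k-\tau_k)^2+\big(\omega(\tau_k)+\omega_{k+1}\big)b(u_k)-46\,\omega_k\Big],$$

$$H_i=H-4\sum_{k=1}^Pp_k\big(x(Z_k^i)-x(Z_k^{i+1})\big).$$

The mean of the $H_i$ is $H$. Put $\xi=-\nabla_uH$. In $\xi_k$, the coefficient of $\omega'(u_k)$ is at least $46-45-1=0$. Therefore

$$\xi_k\ge\big(\omega(\tau_k)+\omega_{k+1}\big)|b'(u_k)|\ge0,\tag{6}$$

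with equality in the first inequality whenever $\omega'(u_k)=0$. In particular, $\xi_k=0$ if $u_k\ge2$. Moreover,

$$-\partial_{\tau_k}H=4(p_k-\tau_k)-\omega'(\tau_k)b(u_k),\tag{7}$$

$$-\partial_{p_k}H=45\,\omega_{k-1}(1-\omega_k)|b'(p_k)|-4(p_k-\tau_k).\tag{8}$$

**It is a chain.** On each factor of $\Omega$, let the oracle return $0$ if the query has no negative entry there. Otherwise the minimizer over the first factor is supported on the negative entries. On the second factor, return a vertex with a most negative entry, preferring decoys. This gives (C1).

If $x$ is as in (C2), then (6)–(8) show that $\nabla H$ vanishes above level $k$, and so does the gradient of the decoy term. The derivative of $H_i$ is $-4p_k$ on $\{\tau_k\}\cup Z_k^i$, is $4p_k$ on $Z_k^{i+1}$, and is zero on the other decoys of level $k$. This gives (C2). By Lemma 4, the output has $\tau_P=0$.

**The gap when $\tau_P=0$.** Let $\gamma$ be the maximum of $0$ and all the quantities (7) and (8). Since $\xi\ge0$, the gap of $H$ is

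$$\mathcal G_H(x)=320\sqrt P\,\|\xi\|+320\rho\gamma+\langle\nabla H(x),x\rangle.\tag{9}$$

Let $k\ge1$ be the first index with $u_k<1/2$. Then $\omega_{k-1}(1-\omega_k)\ge1/4$, and one of three cases holds.

- If $\tau_k\ge1/2$, then $k<P$, and (6) gives $\xi_k\ge2/9$.
- If $\tau_k<1/2$ and $p_k\ge1$, then (7) is at least $2-3/2$.
- If $p_k<1$, then (8) is at least $5-4$.

Hence $\max\{\|\xi\|,\gamma\}\ge2/9$.

It remains to bound the last term of (9). The $u$ coordinates contribute at least $-2\|\xi\|_1$. Since $s|b'(s)|\le1$ for $s\ge0$, the other coordinates contribute

$$\sum_k\big[45\,\omega_{k-1}(1-\omega_k)p_kb'(p_k)+4(p_k-\tau_k)^2+\tau_k\omega'(\tau_k)b(u_k)\big]\ge-45\sum_k\omega_{k-1}(1-\omega_k).$$

Now $\omega_{k-1}(1-\omega_k)=\omega_k(1-\omega_{k-1})+\omega_{k-1}-\omega_k$, and $1-\omega_k\le\frac94|b'(u_k)|$. Telescoping and (6) give

$$\sum_{k=1}^P\omega_{k-1}(1-\omega_k)=1+\sum_{k=1}^{P-1}\omega_{k+1}(1-\omega_k)\le1+\tfrac94\|\xi\|_1.$$

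Thus $\langle\nabla H(x),x\rangle\ge-45-104\sqrt P\|\xi\|$, and

$$\mathcal G_H(x)\ge216\rho\max\{\|\xi\|,\gamma\}-45\ge48\rho-45\ge3\rho.$$

**Normalization.** Divide the $u$ coordinates by $\sqrt P$ and all others by $\rho$, and set $f_i=H_i/P$. With the same oracle rule, (C1) and (C2) still hold. The diameter becomes at most $640$.

Each summand of $H$ has an $O(1)$-Lipschitz gradient on the whole space, and each variable occurs in at most three summands. So $H$ is $O(1)$-smooth, and the rescaling multiplies this constant by at most $\max\{P,\rho^2\}/P=1$. The decoy term has Hessian norm $4\sqrt{2n}$, which the rescaling multiplies by $\rho^2/P=n^{-1/2}$. Finally, $\|\nabla f_i(0)\|=20\rho/P\le20$.

The gap is invariant under the change of variables and scales with the loss. Hence

$$\mathcal G(\hat x)\ge\frac{3\rho}P\ge\frac3{(6TP)^{1/4}}\ge\big(T\max\{K,T^{1/3}\}\big)^{-1/4}.\qquad∎$$

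#### C.3 Proof of Theorem 3(b)

Let $P=K+1$.

**The case $T^{2^{-P}}<128$.** Use the simplex $\{x\ge0:\sum_jx_j\le1\}\subset\mathbb R^{2T}$, with $f_i(x)=\frac12\sum_j(x_j-\frac1{2T})^2$ on every node. The oracle returns $0$ if no entry is negative, and otherwise the first coordinate with a most negative entry.

Every vector in every $\mathcal V_i$ is constant on the unused coordinates. So each round uses at most one new coordinate across all nodes. The output has at least $T$ zeros, and its error is at least $1/(8T)\ge T^{-1+2^{-P}}/1024$.

**The case $T^{2^{-P}}\ge128$.** Let $\Omega$ be a product of $P$ simplices $\{x\ge0:\sum_jx_j\le1\}$, one per level. In level $k$ choose sets $A_k^1,\dots,A_k^M$, any two of which meet exactly in the key $\tau_k$. With $\tau_0=1$, define

$$f_i(x)=\frac12\sum_{k=1}^P\big(\alpha_k\tau_{k-1}-\beta_k\,x(A_k^i)\big)_+^2,\qquad\beta_k=\frac{4^{k-P}}{\sqrt T},\qquad\alpha_k=\frac{T^{2^{-k}}}{64}\beta_k.\tag{10}$$

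**Lemma 5.** *Every $x\in\Omega$ with $\tau_P=0$ has $f(x)-f^*\ge T^{-1+2^{-P}}/256$. Suppose also that $|A_k^i|\le C4^{P-k}T$, and multiply the coordinates of level $k$ by $2^{k-P}$. Then the diameter is at most 2, each $f_i$ is convex and $(\sqrt C+1)^2$-smooth, and $\|\nabla f_i(0)\|\le\sqrt C+1$.*

**Proof.** The mean over $i$ of $x(A_k^i)$ is at most $(1+\tau_k)/2$. By Jensen's inequality,

$$f(x)\ge\psi(\tau):=\frac12\sum_k\Big(\alpha_k\tau_{k-1}-\beta_k\frac{1+\tau_k}2\Big)_+^2.$$

Equality holds when all keys equal 1, so $f^*\le\psi(1,\dots,1)$.

Our parameters satisfy $\alpha_k\ge2\beta_k$ and $\alpha_{k+1}^2=\alpha_k\beta_k/4$. At $(1,\dots,1)$, for $k<P$,

$$\partial_k\psi=-\tfrac12\beta_k(\alpha_k-\beta_k)+\alpha_{k+1}(\alpha_{k+1}-\beta_{k+1})\le0,$$

and $\partial_P\psi\le-\alpha_P\beta_P/4$. Since $\psi$ is convex and all $\tau_k\le1$, a point with $\tau_P=0$ has error at least $\alpha_P\beta_P/4=T^{-1+2^{-P}}/256$.

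After rescaling, the squared diameter is at most $\sum_k2\cdot4^{k-P}<4$. For fixed $i$, the linear forms $\beta_kx(A_k^i)$ have disjoint supports and norms at most $\sqrt C$. The forms $\alpha_k\tau_{k-1}$, $k\ge2$, have disjoint supports and norms at most 1. Together with $\alpha_1\le1$, this gives the remaining claims. ∎

Take $A_k^i=\{\tau_k\}\cup Z_k^i$ with $|Z_k^i|=2T$, so that $C=3$. On each factor use the simplex oracle of C.2, which gives (C1). At a point as in (C2), the terms of (10) beyond the $k$th have zero gradient. The gradient of the $k$th term is constant on $A_k^i$ and zero on the rest of level $k$. This is therefore a $(K+1,2T)$-chain, and Lemmas 4 and 5 complete the proof. ∎

#### C.4 Proof of Corollary 1

Theorem 3 gives the lower bounds. Span methods share atoms freely, so for the upper bounds we may use the complete graph, with $\mu=1/2$.

For nonconvex losses, use Theorem 1(a) if $K<T^{1/3}$. Otherwise use Theorem 1(b) with $K\lfloor T/K\rfloor\ge T/2$ rounds.

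For convex losses and $T\ge2$, use Theorem 2 with $\min\{K,\lfloor T/2\rfloor-1\}$ exchanges, noting that $T^{2^{-\lfloor T/2\rfloor}}\le2$. For $T=1$, every feasible point has error at most $GD=LD^2$. ∎

#### C.5 Proof of Theorem 4

If $T^{2^{-P}}<128$, the first instance of C.3 applies, because $T$ oracle calls use at most $T$ coordinates.

Otherwise use (10) with $M=2$. Let $\ell_k=C4^{P-k}T$ for a large absolute integer $C$. Give level $k$ exactly $3\ell_k$ coordinates. Independently for each $k$, draw $(A_k^1,A_k^2)$ uniformly among pairs of $\ell_k$-element sets with one common element, which is the key. The oracle returns vertices by a fixed rule that does not depend on these sets. By Lemma 5 and averaging over the instance, it suffices to show that some atom uses $\tau_P$ with probability at most $1/2$.

We use the following theorem (Kalyanasundaram and Schnitger 1992; Razborov 1992). *Two players hold subsets of $\{1,\dots,\ell\}$ that are either disjoint or share exactly one element. Deciding which, with error at most $1/3$, takes $\Omega(\ell)$ bits, even with public randomness.*

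Let $r_k$ be the time at which an atom first uses $\tau_k$, with $r_0=0$. Let $E_k$ be the event that $r_k$ is finite and no exchange occurs after $r_{k-1}$ and before $r_k$. This includes the case $r_k\le r_{k-1}$. If $r_P$ is finite, some $E_k$ occurs, since otherwise there would be $P>K$ exchanges.

Fix $k$, and give two players the sets $A_k^1$ and $A_k^2$. They draw all other levels and all coins publicly. They then simulate the protocol with term $k+1$ of (10) deleted (if $k<P$), stopping if the budget $T$ is exceeded. The deleted term and its gradient vanish on the hull of the atoms before $r_k$, so the simulation is faithful through time $r_k$. Player $i$ can evaluate all remaining terms of $f_i$.

Before $r_{k-1}$, term $k$ and its gradient vanish as well. During this period each player simulates both nodes alone, including their exchanges, at no cost. After $r_{k-1}$, each player simulates their own node and sends its messages, until the next exchange or the end of the protocol. This costs at most $T$ bits.

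The players then send each other the level-$k$ coordinates used by their atoms, at most $T$ in all, and test these for membership in both sets. The total cost is

$$O\big(T\log(3e\ell_k/T)\big)=O\big(\sqrt{\ell_kT}\big)\text{ bits}.$$

On $E_k$ they find the common element, and they never report a false one.

Given any promise instance on $\{1,\dots,\ell_k\}$, the players can pad their sets to size $\ell_k$ using separate blocks of new elements, and then apply a public random permutation. An intersecting instance then has exactly the distribution above. If $\Pr[E_k]>0$, repeating the simulation $O(1/\Pr[E_k])$ times decides the promise problem. The cited theorem therefore gives

$$\Pr[E_k]=O\big(\sqrt{T/\ell_k}\big)=O\big(2^{k-P}/\sqrt C\big).$$

For a large enough absolute constant $C$, these probabilities sum to at most $1/2$. ∎
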